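# How Large Must a Selected Dictionary Be? Nearly Tight Worst-Case Exponents for Batch Mode Sparse Active Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Batch mode sparse active learning selects its dictionary from the data, since only data points can be labeled. We determine, up to one logarithmic factor in the exponent, how many points this requires in the worst case. Suppose the data lie in the unit ball and have codes of $\ell^1$ norm at most $\tau\ge2$ over $N$ unknown unit atoms. We ask for a batch over which the data have codes of average $\ell^1$ norm at most $B\ge2$ and root mean square error at most $\epsilon\in(0,0.99]$. As $N\to\infty$ with the other parameters fixed, the worst-case batch size has exponent**

$$\Omega\!\left(\frac{(\tau/\epsilon)^2}{\log^3B}\right)\ \le\ \Gamma\ \le\ 1+O\!\left(\frac{(\tau/\epsilon)^2}{\log^2B}\right)$$

**in $N$. Nearest-neighbor representation has exponent $\Theta((\tau/\epsilon)^2)$, so a budget $B$ polynomial in $\tau/\epsilon$ improves the exponent only by a polylogarithmic factor. The lower bound holds for every selection rule, and also when $B$ bounds the number of nonzero coefficients. For exact representation of $s$-sparse 0/1 vectors, we prove that the exponent is $\Omega(s/\log^2B)$.**

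***Keywords*—batch mode active learning; sparse representation; exemplar selection; dictionary learning; spanners**

## I. Introduction

Sparse representation uses two kinds of dictionary. A learned dictionary [2] may contain arbitrary vectors, whereas the dictionary of a sparse classifier [3] consists of labeled samples. Shi and Zhao [1] built batch mode sparse active learning (BMSAL) on this distinction. They proposed three criteria for choosing the samples, corresponding to the nearest neighbor (NN), nearest subspace (NS) and $\ell^1$ (L1) classifiers. The L1 criterion minimizes the total $\ell^1$ norm of the codes of the data over the batch.

Their model assumes that a small dictionary with good codes exists, and their algorithm looks for one among the data. This raises a question that precedes the choice of algorithm: *if a good dictionary of $N$ atoms exists, how many data points are needed to replace it?*

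Later work treats neighboring questions. You et al. [4] select exemplars by a regularized $\ell^1$ cost and prove guarantees for independent subspaces. Blum, Har-Peled and Raichel [5] select a small dictionary with sparse codes, assuming that the reference atoms are convex combinations of the data and the codes are convex. Bhaskara and Tai [6] allow arbitrary reference atoms. For $s$-sparse codes of bounded Euclidean norm, they obtain $N\cdot\mathrm{poly}(s/\epsilon)$ atoms and sparsity $\mathrm{poly}(s/\epsilon)$, but their atoms are not data points. For differences of two coordinate vectors, graph spanners [7] give exact codes of norm at most $B$ from $O(N^{1+O(1/B)})$ data points.

The closest lower bound we know is that of Bhaskara, Mahabadi and Vakilian [8] for $\ell^1$ volumetric spanners, which uses nearly orthogonal vectors. Applied to $s$-sparse vectors whose supports meet in at most $s/B$ places, that argument gives an exponent of about $s/B$. It says nothing once $B\ge s$. It therefore leaves open whether, say, $N^2$ samples always support codes of polynomial norm.

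### A. Challenges and Contributions

We show that they do not. All exponents below are worst-case exponents as $N\to\infty$.

- **Approximate codes.** For $\tau,B\ge2$ and $\epsilon$ bounded away from 1, the exponent is $\Omega((\tau/\epsilon)^2/\log^3B)$ (Theorem 1). The hard data are nonnegative unit vectors, as in [1].
- **Exact codes.** For the original objective of [1] and $s$-sparse vectors in the standard basis, the exponent is $\Omega(s/\log^2B)$ (Theorem 2). This replaces the denominator $B$ in the near-orthogonality bound by $\log^2B$.
- **Near optimality.** Uniform sampling achieves the exponent $1+O((\tau/\epsilon)^2/\log^2B)$ for approximate codes, and it tolerates noise (Theorem 3).

The main difficulty is that, among $N^C$ points built from $N$ atoms, each atom is shared by very many points. We must nevertheless separate each point from all the others by a linear functional, with exponentially small error. We do this through a bound on a correlation polynomial at complex arguments (Lemma 1).

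Section II defines the problem. Section III proves the lower bounds, Section IV proves the upper bound, and Section V concludes.

## II. Sparse Representation

### A. The Sparseland Model

An *$(N,\tau)$-set* is a finite subset $\mathcal S$ of the unit ball of a Euclidean space with the following property. There are at most $N$ unit vectors $a_i$, called atoms, such that every $x\in\mathcal S$ can be written as $x=\sum_ic_i(x)a_i$ with $\|c(x)\|_1\le\tau$.

Let $n=|\mathcal S|$. We identify a batch $\mathcal D\subseteq\mathcal S$ with the matrix whose columns are its points. The batch is *$(\epsilon,B)$-good* if there are codes $\alpha_x$ such that

$$\frac1n\sum_{x\in\mathcal S}\|x-\mathcal D\alpha_x\|_2^2\le\epsilon^2,\qquad \frac1n\sum_{x\in\mathcal S}\|\alpha_x\|_1\le B.\tag{1}$$

For $\epsilon=0$, the second sum is the quantity minimized by BMSAL-L1 [1, Eq. (8)]. In that case (1) is unaffected by a common rescaling of the data.

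Let $k(N,\tau,\epsilon,B)$ be the least $k$ such that every $(N,\tau)$-set has an $(\epsilon,B)$-good batch of size at most $k$. The *label exponent* is

$$\Gamma(\tau,\epsilon,B)=\limsup_{N\to\infty}\frac{\log k(N,\tau,\epsilon,B)}{\log N}.$$

| Symbol | Meaning |
|---|---|
| $n$, $N$, $k$ | Numbers of data points, hidden atoms and selected points |
| $\tau$, $s$ | Bounds on the $\ell^1$ norm and sparsity of the hidden codes |
| $B$, $\epsilon$ | Budget and error for codes over the batch |
| $\Gamma$ | Label exponent |

*Table I. Notation*

### B. The NN and NS Endpoints

With unrestricted coefficients, as in NS, a basis of the span of $\mathcal S$ suffices. It has at most $N$ points. Conversely, if $\mathcal S$ is an orthonormal basis of $\mathbb R^N$, error $\epsilon<1$ requires $(1-\epsilon^2)N$ points. Hence $\Gamma\ge1$ for every budget.

For NN we use Maurey's sampling argument [9]. Given $x$, draw $\tau\,\mathrm{sign}(c_i(x))a_i$ with probability $|c_i(x)|/\tau$, and divide any remaining probability equally between $\pm\tau a_1$. Let $Y$ be the average of $C$ independent draws. Then $Y$ lies in a fixed set of at most $(2N)^C$ vectors, and

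$$\mathbb E[Y\mid x]=\sum_ic_i(x)a_i,\qquad \mathbb E\big[\|Y-\mathbb E[Y\mid x]\|_2^2\mid x\big]\le\tau^2/C.\tag{2}$$

Thus $(2N)^C$ balls of radius $\tau/\sqrt C$ cover $\mathcal S$. Selecting one point from each ball that meets $\mathcal S$ gives

$$\Gamma(\tau,\epsilon,B)\le\lceil4\tau^2/\epsilon^2\rceil\qquad(B\ge1),\tag{3}$$

with every point represented by a single neighbor.

## III. The Proposed Approach

Our data points are indexed by codewords written on a grid, and each atom depends on one slice of the grid. Two distinct codewords are very unlikely to agree at $L$ independent random points, but such points need not lie in a common slice. We therefore use correlated points that do share a slice, and extrapolate to zero correlation. The first step is to show that this extrapolation is stable.

### A. A Bound at Complex Correlations

Give $\Omega=[b]^M$ the uniform measure, where $[b]=\{1,\dots,b\}$. For $I\subseteq[M]$, let $E_I$ be conditional expectation given the coordinates in $I$. For $f:\Omega\to[0,1]$ and an integer $L\ge1$, define the polynomial

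$$G(\theta)=\sum_{I\subseteq[M]}\theta^{|I|}(1-\theta)^{M-|I|}\;\mathbb E\big[(E_If)^L\big].\tag{4}$$

Related moments occur in correlation distillation [10], and complex noise parameters occur in hypercontractivity [11]. The proof below stores the random set $I$ in auxiliary registers, an idea borrowed from Zhandry's compressed oracles [12]. It is essential that the bound depends on neither $b$ nor $M$.

**Lemma 1.** *For every complex $\theta$ with $|\theta|\le1/(6L)$, we have $|G(\theta)|\le1$.*

*Proof:* Choose square roots and put $v=(\sqrt\theta,\sqrt{1-\theta})^T$ and $R=vv^T$, with no complex conjugation. Since $v^Tv=1$, we have $R^2=R$. The upper left entry of $R$ is $\theta$.

Let $R_I$ be the tensor product with factor $R$ for $i\in I$ and $\mathrm{Id}-R$ for $i\notin I$. Then $R_I^2=R_I$, and $R_IR_{I'}=0$ for $I\ne I'$. On the complex Hilbert space $L^2(\Omega)\otimes(\mathbb C^2)^{\otimes M}$, define

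$$A=\sum_IE_I\otimes R_I=\bigotimes_{i=1}^M\big(\Pi\otimes\mathrm{Id}+(\mathrm{Id}-\Pi)\otimes R\big),$$

where $\Pi$ is the orthogonal projection of $L^2([b])$ onto the constants.

Let $F$ be multiplication by $f$ on $L^2(\Omega)$, so that $\|F\|\le1$. Let $\psi$ be the unit vector $\mathbf 1\otimes(1,0)^{\otimes M}$. Because $(E_IF)^L\mathbf 1=(E_If)^L$,

$$G(\theta)=\langle\psi,(AF)^L\psi\rangle.$$

Put $\mu=\exp(-1/(2L))$, $d_h=\mathrm{diag}(1,\mu^h)$ and $D_h=\mathrm{Id}\otimes d_h^{\otimes M}$. The operators $D_h$ are self-adjoint, fix $\psi$ and commute with $F$. With $A_h=D_hAD_{h-1}^{-1}$, telescoping gives

$$G(\theta)=\langle\psi,A_LF\,A_{L-1}F\cdots A_1F\,\psi\rangle.$$

It remains to show that $\|A_h\|\le1$ for $1\le h\le L$. Each tensor factor of $A_h$ is

$$\Pi\otimes\mathrm{diag}(1,\mu)+(\mathrm{Id}-\Pi)\otimes(d_hv)(d_{h-1}^{-1}v)^T.$$

This is an orthogonal direct sum of two blocks. The first has norm 1. The squared norm of the second is at most

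$$\begin{aligned}
\|d_hv\|_2^2\,\|d_{h-1}^{-1}v\|_2^2
&=\mu^2\big(\mu^{-2h}|\theta|+|1-\theta|\big)\big(\mu^{2h-2}|\theta|+|1-\theta|\big)\\
&\le\mu^2(1+4|\theta|)(1+2|\theta|)\\
&\le\exp(-1/L+6|\theta|)\le1,
\end{aligned}$$

where we used $\mu^{-2h}\le3$ and $\mu^{2h-2}\le1$. ■

### B. Separating Codewords by Slices

Fix integers $C,L\ge1$ and a number $\rho\in(0,1/2]$.

**Weights:** We use Chebyshev extrapolation, as in approximate inclusion–exclusion [13]. Put

$$\theta_{\max}=\frac1{36L},\qquad\theta_{\min}=\rho^2\theta_{\max}.$$

Let $Q$ be the degree-$L$ Chebyshev polynomial transferred to $[\theta_{\min},\theta_{\max}]$, and let $\theta_0<\dots<\theta_L$ be the points of this interval where $|Q|=1$. The Lagrange weights $w_j=\prod_{i\ne j}\theta_i/(\theta_i-\theta_j)$ satisfy

$$\sum_jw_jp(\theta_j)=p(0)\quad\text{whenever }\deg p\le L.\tag{5}$$

In particular, $\sum_jw_j=1$. Both $w_j$ and $Q(\theta_j)$ alternate in sign, so

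$$W:=\sum_j|w_j|=|Q(0)|=\cosh(2L\,\mathrm{artanh}\,\rho)\le3^L.\tag{6}$$

Let $M$ be any integer satisfying

$$W\exp(-\theta_{\min}M)\le1/2.\tag{7}$$

**Codewords:** Let $\Omega=[2C]^M$. A *slice* is a set $\{\omega:\omega_i=a\}$, so there are $s=2CM$ slices. Take a prime $q\ge|\Omega|$ and identify $\Omega$ with a subset of $\mathbb F_q$. The codewords $e:\Omega\to\mathbb F_q$ are the univariate polynomials of degree less than $|\Omega|/2$. Distinct codewords agree on less than half of $\Omega$.

A *view* is a slice together with a function from that slice to $\mathbb F_q$. The numbers of views and of codewords are

$$N=s\,q^{|\Omega|/(2C)},\qquad n=q^{|\Omega|/2}=(N/s)^C.\tag{8}$$

Increasing $q$ makes $N$ arbitrarily large while $s$ stays fixed.

**Tests:** Let $\Pr_j$ denote the following experiment. Put each coordinate into $I$ independently with probability $\theta_j$. Then draw $\omega^1,\dots,\omega^L\in\Omega$ with common uniform values on $I$ and independent uniform values elsewhere.

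A *test* is a tuple $t=(j,I,\omega^1,\dots,\omega^L)$ that can arise in this way and has $I\ne\emptyset$. Its weight and its outcome on a codeword $e$ are

$$w(t)=w_j\Pr\nolimits_j(I,\omega^1,\dots,\omega^L),\qquad e(t)=(e(\omega^1),\dots,e(\omega^L)).$$

Assign $t$ to the slice $\{\omega:\omega_i=\omega^1_i\}$ with $i=\min I$. All $L$ points lie in this slice, so the restriction of $e$ to it determines $e(t)$. Finally, put

$$\Psi(e,e')=\sum_{t:\ e(t)=e'(t)}w(t).$$

**Lemma 2.** *We have $\Psi(e,e)\ge1/2$, and $|\Psi(e,e')|\le2\cdot2^{-L}$ for $e\ne e'$.*

*Proof:* Let $\zeta=\sum_jw_j(1-\theta_j)^M$ be the total weight omitted by excluding $I=\emptyset$. By (7), $|\zeta|\le1/2$. Hence $\Psi(e,e)=1-\zeta\ge1/2$.

For $e\ne e'$, let $f$ be the indicator of their agreement set, and write (4) as $G(\theta)=\sum_\ell g_\ell\theta^\ell$. Given $I$ and the common values on it, the $L$ points are independent. Thus $G(\theta_j)$ is the probability under $\Pr_j$ that $e$ and $e'$ agree at all of them. Given $I=\emptyset$, this probability is $g_0=(\mathbb Ef)^L\le2^{-L}$. Using (5),

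$$\Psi(e,e')=\sum_jw_jG(\theta_j)-\zeta g_0=(1-\zeta)g_0+\sum_jw_j\sum_{\ell>L}g_\ell\theta_j^\ell.$$

Lemma 1 and Cauchy's estimate give $|g_\ell|\le(6L)^\ell$. Therefore

$$|\Psi(e,e')|\le\tfrac32\,2^{-L}+3^L\sum_{\ell>L}6^{-\ell}=\left(\tfrac32+\tfrac15\right)2^{-L}.\qquad■$$

We next realize $\Psi$ by inner products of unit vectors.

**Lemma 3.** *Let $C,L\ge1$ be integers, let $0<\kappa<1$, and put $s=2C\lceil576L^3/\kappa\rceil$. For infinitely many $N$, there are $(N/s)^C$ pairs of unit vectors $x_e,z_e$ such that*

$$\langle z_e,x_e\rangle\ge1-\kappa,\qquad|\langle z_e,x_{e'}\rangle|\le4\cdot2^{-L}\quad(e\ne e').$$

*The vectors $x_e$ are nonnegative and form an $(N,\sqrt s)$-set. Each is a combination of at most $s$ mutually orthogonal atoms.*

*Proof:* Take $\rho=\sqrt\kappa/(4L)$ and $M=\lceil576L^3/\kappa\rceil=\lceil1/\theta_{\min}\rceil$. Since $\rho\le1/4$,

$$2L\,\mathrm{artanh}\,\rho\le\frac{2L\rho}{1-\rho^2}\le\tfrac8{15}\sqrt\kappa.$$

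As $\cosh y\le1+y^2$ on $[0,1]$, equation (6) gives $W\le1+0.3\kappa$. Condition (7) follows because $1.3\exp(-1)<1/2$.

Put $V=\sum_t|w(t)|$. Then $V\ge\Psi(e,e)\ge1/2$. Take an orthonormal basis $u_{t,y}$ indexed by tests $t$ and outcomes $y\in\mathbb F_q^L$, and define the unit vectors

$$x_e=\sum_t\sqrt{\frac{|w(t)|}V}\;u_{t,e(t)},\qquad z_e=\sum_t\mathrm{sign}(w(t))\sqrt{\frac{|w(t)|}V}\;u_{t,e(t)}.$$

Then $\langle z_e,x_{e'}\rangle=\Psi(e,e')/V$, so Lemma 2 gives the bound for $e\ne e'$. The negative weights $w(t)$ have total absolute value at most $(W-1)/2$. Hence

$$\langle z_e,x_e\rangle\ge1-(W-1)/V\ge1-\kappa.$$

Group the terms of $x_e$ by the slice assigned to $t$. This writes $x_e$ as a sum of $s$ orthogonal vectors, each determined by a view. Normalizing the nonzero ones gives at most $N$ atoms in total. The coefficient vector of $x_e$ has Euclidean norm 1 and at most $s$ nonzero entries, so its $\ell^1$ norm is at most $\sqrt s$. ■

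### C. Lower Bounds for Every Selection Rule

**Theorem 1.** *For each $\epsilon_0\in(0,1)$ there is $c>0$ such that, for all $\tau\ge2$, $0<\epsilon\le\epsilon_0$ and $B\ge2$,*

$$\Gamma(\tau,\epsilon,B)\ge c\,\frac{(\tau/\epsilon)^2}{\log^3B}.$$

*This holds even for data consisting of nonnegative unit vectors, and even if $\|\alpha_x\|_1$ in (1) is replaced by $\min\{\|\alpha_x\|_1,\|\alpha_x\|_0\}$.*

*Proof:* Put

$$\kappa=\frac{1-\epsilon_0}4,\quad r=\frac\epsilon{\epsilon_0},\quad L=\left\lceil\log_2\frac{4B}\kappa\right\rceil,\quad M=\left\lceil\frac{576L^3}\kappa\right\rceil,\quad C=\left\lfloor\frac{\tau^2}{8r^2M}\right\rfloor.$$

Section II-B gives $\Gamma\ge1$. Also $\max\{1,\lfloor y\rfloor\}\ge y/2$, and $M=O_{\epsilon_0}(\log^3B)$. It therefore suffices to prove $\Gamma\ge C$ when $C\ge1$.

Apply Lemma 3, and put $\delta=4\cdot2^{-L}\le\kappa/B$. With one new basis vector $u_0$, define

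$$\tilde x_e=rx_e+\sqrt{1-r^2}\,u_0.$$

These are nonnegative unit vectors. They form an $(N+1,\tau)$-set, because $r\sqrt{2CM}+1\le\tau/2+1\le\tau$.

Let $\mathcal D$ be a batch that omits $\tilde x_e$. Taking the inner product with $z_e$ shows that every code $\alpha$ satisfies

$$\|\tilde x_e-\mathcal D\alpha\|_2\ge r(1-\kappa-\delta\|\alpha\|_1).\tag{9}$$

The same inequality holds with $\|\alpha\|_0$. To see this, write the residual as $\sum_{e'}\beta_{e'}\tilde x_{e'}$. Here $\beta_e=1$, and $\beta$ has $\|\alpha\|_0+1$ nonzero entries. Choose $e^*$ to maximize $|\beta_{e^*}|$. The inner product of the residual with $z_{e^*}$ has absolute value at least

$$r|\beta_{e^*}|(1-\kappa-\delta\|\alpha\|_0).$$

Since $|\beta_{e^*}|\ge1$, this proves the claim when the bracket is nonnegative. Otherwise the claim is trivial.

Now suppose that $|\mathcal D|\le\kappa n$ and that the average of $\min\{\|\alpha_x\|_1,\|\alpha_x\|_0\}$ is at most $B$. Summing over the omitted points, the mean residual norm is at least

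$$r\big((1-\kappa)^2-\delta B\big)\ge r(1-3\kappa)>r\epsilon_0=\epsilon.$$

The root mean square is at least the mean. Every good batch therefore has more than $\kappa(N/s)^C$ points. Letting $N\to\infty$ gives $\Gamma\ge C$. ■

The theorem concerns all batches, so sequential selection and unlimited computation do not help.

For the $\ell^1$ budget, replacing samples by averages of samples does not help on these sets either. Suppose each of $k$ dictionary elements has the form $\sum_e\lambda_e\tilde x_e$ with $\sum_e|\lambda_e|\le1$. At most $k/\delta$ indices $e$ have $|\lambda_e|>\delta$ in some element. Every other index satisfies (9) with $2\delta$ in place of $\delta$, so the proof applies after increasing $L$ by one.

For exact codes the separating functionals need not have bounded norm. This saves a logarithm, and it allows the hidden dictionary to be the standard basis.

**Theorem 2.** *Let $B\ge2$ and $L=\lceil\log_2B\rceil+4$, and suppose that $C=\lfloor s/(576L^2)\rfloor\ge1$. For infinitely many $N$, there is a set of at least $(N/s)^C$ vectors in $\{0,1\}^N$ such that every $(0,B)$-good batch contains more than half of them. All these vectors have the same number of ones, which is at most $s$.*

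*Proof:* Take $\rho=1/2$ and $M=288L^2$. Then $\theta_{\min}M=2L$, and (7) holds because $3^L\exp(-2L)\le1/2$. There are $576CL^2\le s$ slices, so (8) gives at least $(N/s)^C$ codewords.

Index the coordinates of $\mathbb R^N$ by views. Let $\chi_e$ have a one at the restriction of $e$ to each slice, and zeros elsewhere. Define $y_e\in\mathbb R^N$ as follows: its entry at a view is the total weight of the tests assigned to that slice on which the view has outcome $e(t)$. Then

$$\langle y_e,\chi_{e'}\rangle=\Psi(e,e').$$

If $\chi_e=\sum_{e'\ne e}\alpha_{e'}\chi_{e'}$, Lemma 2 gives $1/2\le2\cdot2^{-L}\|\alpha\|_1$. Hence $\|\alpha\|_1\ge2^L/4\ge4B$. A batch that omits at least half of the points has average cost at least $2B$. ■

If $s<576L^2$, the standard basis already gives exponent 1, so the bound $\Omega(s/\log^2B)$ holds for all $s\ge1$.

In the other direction, let $\mathcal S$ be any finite set of $s$-sparse vectors. For each set of $s$ coordinates, select a maximum-volume basis of the data supported there, as in [14]. Cramer's rule bounds every coefficient by 1, so $s\binom Ns$ samples give exact codes of norm at most $s$. For $s\le B\le s^{O(1)}$, the worst-case exponent for the objective of [1] therefore lies between $\Omega(s/\log^2s)$ and $s$.

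## IV. A Nearly Matching Algorithm

The upper bound combines Maurey's sampling with Chebyshev acceleration of a smoothing iteration [15] and column sampling [16]. The algorithm does not need to know the atoms.

**Algorithm 1** Uniform Selection with Bounded Codes

**Input:** $\mathcal S,N,\tau,\epsilon$ and an integer $m\ge1$

1. Set $C=\lceil\tau^2/(m\epsilon)^2\rceil$ and $k=\lceil64(2N)^C/\epsilon^2\rceil$.
2. Let $\mathcal D$ consist of $k$ independent uniform samples from $\mathcal S$.
3. Solve the convex program that minimizes $\sum_x\|x-\mathcal D\alpha_x\|_2^2$ subject to $\frac1n\sum_x\|\alpha_x\|_1\le4\cdot6^m$.

**Theorem 3.** *Let $\mathcal S$ be a finite subset of the unit ball, and let $\epsilon>0$. Suppose that some $N$ unit atoms and codes of $\ell^1$ norm at most $\tau$ approximate $\mathcal S$ with root mean square error $\eta$. With probability at least $1/2$, Algorithm 1 achieves root mean square error at most $\eta+\epsilon$. Consequently, for $B\ge2$,*

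$$\Gamma(\tau,\epsilon,B)\le1+O\!\left(\frac{(\tau/\epsilon)^2}{\log^2B}\right).$$

*Proof:* Draw $x$ uniformly from $\mathcal S$ and then draw $Y$ as in (2). Define $(Uh)(x)=\mathbb E[h(Y)\mid x]$, as an operator between the $L^2$ spaces of $Y$ and $x$. Then $P=UU^*$ is a symmetric stochastic matrix with spectrum in $[0,1]$ and rank at most $(2N)^C$. We apply these operators coordinatewise to vector-valued functions, and use root mean square norms.

Put $X(x)=x$ and $H(x)=\mathbb E[Y\mid x]$, so that $\|X-H\|=\eta$. The function $H$ is the image under $U$ of the identity function. Decompose it as $H=\sum_{\lambda>0}H_\lambda$ along the eigenspaces of $P$. The singular value decomposition of $U$ and (2) give

$$\sum_{\lambda>0}\frac{\|H_\lambda\|^2}\lambda\le\mathbb E\|Y\|_2^2\le\|H\|^2+\frac{\tau^2}C.$$

Subtracting $\|H\|^2$, we obtain

$$\sum_{\lambda>0}\frac{1-\lambda}\lambda\|H_\lambda\|^2\le\frac{\tau^2}C.\tag{10}$$

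Define a polynomial $p$ of degree $m$ by

$$p(\sin^2\varphi)=\frac{\sin(2m\varphi)\cos\varphi}{2m\sin\varphi}.$$

It has $p(0)=1$. On $(0,1]$ it satisfies $|p(\lambda)|\le1$ and $p(\lambda)^2\le(1-\lambda)/(4m^2\lambda)$. Its $m$ roots lie in $(0,1]$, so its coefficients alternate in sign, and their absolute values sum to

$$p(-1)=\frac{\sqrt2\,\sinh\big(2m\ln(1+\sqrt2)\big)}{2m}\le6^m.$$

Let $K=\mathrm{Id}-p(P)$. By (10),

$$\|X-KX\|\le\|p(P)(X-H)\|+\|p(P)H\|\le\eta+\frac\tau{2m\sqrt C}\le\eta+\frac\epsilon2.$$

Since $P$ is stochastic, every row of $K$ has $\ell^1$ norm at most $6^m$. Moreover, $K$ has rank at most $(2N)^C$ and eigenvalues in $[0,2]$, so $\|K\|_F^2\le4(2N)^C$.

For the samples $x_1,\dots,x_k$, put

$$\hat X(x)=\frac nk\sum_{i=1}^kK(x,x_i)\,x_i.$$

This is an unbiased estimate of $(KX)(x)$. By independence,

$$\mathbb E\|\hat X-KX\|^2\le\|K\|_F^2/k\le\epsilon^2/16.$$

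The expected average $\ell^1$ norm of its codes is at most $6^m$. Two applications of Markov's inequality show that, with probability at least $1/2$, both $\|\hat X-KX\|\le\epsilon/2$ and the average norm is at most $4\cdot6^m$. Merging repeated samples does not increase that norm. These codes are then feasible in Step 3 and have error at most $\eta+\epsilon$.

For the bound on $\Gamma$, take $\eta=0$. If $B\ge24$, choose $m=\lfloor\log_6(B/4)\rfloor$, which gives $\Gamma\le\lceil\tau^2/(m\epsilon)^2\rceil$. If $2\le B<24$, use (3). ■

## V. Conclusion

A small hidden dictionary does not guarantee a small selected one. For $\tau\ge2$, error bounded away from 1 and a budget polynomial in $\tau/\epsilon$, the worst-case label exponent is $(\tau/\epsilon)^2$ up to logarithmic factors, as it is for nearest neighbors. To bring the exponent down to an integer $C\ge1$, a budget $B\ge2$ must satisfy

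$$\log B=\Omega\big((\tau^2/(\epsilon^2C))^{1/3}\big),$$

while $\log B=O\big(1+(\tau^2/(\epsilon^2C))^{1/2}\big)$ suffices.

A factor of $\log B$ remains between Theorems 1 and 3. Our hard sets require $N$ to be very large relative to the other parameters. The dictionary behind Theorem 1 need not be incoherent, and the corresponding question for approximate codes over an orthonormal dictionary is left open. Finally, the results concern the representation objective that BMSAL optimizes, and we make no claim about misclassification rates.
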